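# On the Tightness of Transport Bounds for Testing under Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalanne, Garivier and Gribonval bound the error of a private test from below by the value of a transport problem. We strengthen their theorem by letting the coupled datasets carry unequal weights, and we prove a converse. For two hypotheses, the new transport value equals the optimal private risk, for arbitrary distributions and under pure, approximate, Gaussian or concentrated differential privacy. For any number of hypotheses, it is attained up to a factor two by a test whose privacy parameters are inflated by an amount that does not depend on the testing problem. For i.i.d. data, we then determine the high-confidence sample complexity of binary testing, including its leading constant, uniformly over the distributions and the privacy condition. We also obtain the exact error exponent for any fixed number of hypotheses under pure differential privacy.

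## 1 Introduction

A statistic computed from personal records can reveal those records. Differential privacy (Dwork et al., 2006) limits this leakage at some cost in accuracy, and lower bounds tell us how much of that cost is unavoidable. Many such bounds reduce estimation to a test among finitely many distributions, so it matters how well the difficulty of private testing is understood.

Couplings are the usual tool. Acharya et al. (2018, 2021) used them to prove private Le Cam and Fano inequalities. Lalanne et al. (2023) sharpened these inequalities and derived them from one multimarginal transport bound, which also covers concentrated privacy. Their theorem comes without a converse.

The converses we know of concern two hypotheses. Canonne et al. (2019), the closest work, characterize the best advantage of a private test by a Wasserstein distance and find the sample complexity at constant error. Both results hold up to constant factors (see also Asi et al., 2024). Awan and Vadhan (2023) find exactly optimal tests for exchangeable binary records. Chen et al. (2026) reach the non-private asymptotic efficiency under Gaussian privacy, and point out that an exact private Neyman–Pearson lemma is missing. Jacobsen et al. (2026) find the optimal growth rate of private e-values for a fixed pair of distributions under pure privacy.

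This article gives an exact, finite-sample duality for two arbitrary hypotheses, and a two-sided characterization for any number of them.

### 1.1 Private Tests and Their Risk

Let $\mathcal X$ be a Polish space and $d$ the Hamming distance on $\mathcal X^n$. Datasets at distance at most one are *neighbors*. Write $[N]=\{1,\dots,N\}$, let $\Delta_N$ be the probability simplex, and let $\Phi$ be the standard normal distribution function. We write $qf=\int f\,dq$. Results labeled *Fact* are taken from the literature.

A *privacy condition* $\mathcal C$ is a symmetric relation between distributions on a common finite set, with two properties:

- It is preserved when the same Markov kernel is applied to both distributions.
- The set $K\subseteq[0,1]^2$ of pairs $(a,b)$ whose Bernoulli laws are related is closed and convex, and strictly contains the diagonal.

A mechanism satisfies $\mathcal C$ if its output laws on any two neighbors are related. The standard examples require the following, in both orders of $P$ and $Q$:

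- $(\epsilon,\delta)$-DP: $Q(S)\le e^\epsilon P(S)+\delta$ for all $S$. We write $\epsilon$-DP when $\delta=0$.
- $\mu$-GDP (Dong et al., 2022): $Q(S)\le\Phi(\Phi^{-1}(P(S))+\mu)$ for all $S$.
- $\rho$-zCDP (Bun and Steinke, 2016): the Rényi divergences satisfy $D_\alpha(Q\|P)\le\rho\alpha$ for all $\alpha>1$.

A *test* is a mechanism $\mathfrak M:\mathcal X^n\to[N]$. Given laws $P_1,\dots,P_N$ on $\mathcal X^n$ and a prior $\pi\in\Delta_N$, the optimal private risk is

$$R_{\mathcal C}=\inf_{\mathfrak M\in\mathcal C}\ \sum_{i=1}^N\pi_i\,\mathbb P_{X\sim P_i}(\mathfrak M(X)\ne i).$$

In the three examples, private tests are closed under mixtures, so the minimax testing error is $\sup_\pi R_{\mathcal C}$. Our bounds on $R_{\mathcal C}$ therefore pass to the minimax error. The result we improve is the following.

**Fact 1** (Lalanne et al., 2023, Theorem 5). *Suppose that $\frac1N\sum_i\mathbb P(\mathfrak M(x_i)\neq i)\ge s(x_1,\dots,x_N)$ for all datasets $x_i$ and all tests satisfying $\mathcal C$. Then the minimax testing error is at least $\sup\mathbb E\,s(X_1,\dots,X_N)$, where the supremum is over couplings of $P_1,\dots,P_N$.*

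### 1.2 An introductory example

Fact 1 can miss the right exponent, however $s$ is chosen. Consider $\epsilon$-DP on $\{0,1\}^{6k}$. Let $x,y,z$ contain respectively $0$, $2k$ and $6k$ ones, and set

$$w=e^{-2\epsilon k},\qquad P_1=\delta_x,\qquad P_2=w\delta_y+(1-w)\delta_z.$$

Thresholding a count with Laplace noise shows that $s(x,y)\le e^{-\epsilon k}/2$ and $s(x,z)\le e^{-3\epsilon k}/2$. There is only one coupling, so Fact 1 gives at most $e^{-3\epsilon k}$.

Now let $\varphi$ be the probability that a private test answers 2. Group privacy gives $\varphi(x)\ge w\varphi(y)$, so its average error is at least

$$\tfrac12\big(\varphi(x)+w(1-\varphi(y))\big)\ge\tfrac12e^{-2\epsilon k}.$$

This argument sets all the mass at $x$ against the small mass at $y$, whereas a coupling can only match equal masses. We will remove that restriction.

### 1.3 Contributions

Our main result is Theorem 3 in Section 2. It introduces a weighted transport problem with an explicit integrand, whose value $T_{\mathcal C}$ satisfies

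$$R_{\mathcal C}=T_{\mathcal C}\quad\text{for }N=2,\qquad\qquad \tfrac12R_{\mathcal C^2}\le T_{\mathcal C}\le R_{\mathcal C}\quad\text{for every }N.$$

In the three examples, the condition $\mathcal C^2$ implies respectively $(2\epsilon,(1+e^\epsilon)\delta)$-DP, $2\mu$-GDP and $64\rho$-zCDP. None of these losses depends on $N$, on $n$ or on the distributions. Up to them, every true lower bound for private testing has a proof by weighted transport.

For i.i.d. data, the same idea gives a formula involving only the laws of one record. The privacy condition enters through a concave *radius function* $r$, defined in Section 4. Every condition has one, and we may take:

| Condition | $r(s)$ |
|---|---|
| $\epsilon$-DP | $s/\epsilon$ |
| $(\epsilon,\delta)$-DP, $\epsilon>0$ | $\frac1\epsilon\ln\frac{1+2\zeta}{e^{-s}+2\zeta}$, where $\zeta=\frac{\delta}{e^\epsilon-1}$ |
| $\mu$-GDP | $\sqrt{2s}/\mu$ |
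| $\rho$-zCDP | $\sqrt{s/\rho}$ |

Fix distinct laws $p_1,p_2$ on $\mathcal X$ and $L=(L_1,L_2)$. Let $n^*(L)$ be the least $n$ for which some private test has error at most $e^{-L_i}$ under $p_i^{\otimes n}$, for $i=1,2$. Let $n_0(L)$ be the supremum of the reals $m>0$ for which there are laws $q_1,q_2$ with

$$u_i:=m\,\mathrm{KL}(q_i\|p_i)\le L_i,\qquad m\,\mathrm{TV}(q_1,q_2)\le r(L_1-u_1)+r(L_2-u_2),\tag{1}$$

where $\sup\emptyset=0$.

**Theorem 1** (Sharp sample complexity). *There are universal constants $C$ and $\kappa_0$ such that, for every privacy condition and all $p_1\ne p_2$, if $\kappa:=\min\{L_1,L_2,n_0(L)\}\ge\kappa_0$, then*

$$\left|\frac{n^*(L)}{n_0(L)}-1\right|\le C\kappa^{-1/4}.$$

*The upper bound is achieved by thresholding a noisy sum of bounded scores of the records.*

Compared with Canonne et al. (2019), Theorem 1 identifies the leading constant and the separate effect of each error level. Since it is uniform, the distributions and privacy parameters may vary with $L$, as they do in minimax arguments.

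**Theorem 2** (Multiple hypotheses). *Consider $\epsilon$-DP or $\rho$-zCDP, distinct laws $p_1,\dots,p_N$, and a real $L\ge\ln N$. Let $\bar n$ be the largest value of $n_0(L,L)$ over pairs of these laws, and suppose that $\kappa:=\min\{L,\bar n\}\ge\kappa_0$. The least sample size $n^*_N$ at which all $N$ errors can be at most $e^{-L}$ satisfies*

$$\left|\frac{n_N^*}{\bar n}-1\right|\le C\left(\kappa^{-1/4}+\sqrt{\frac{\ln N}{L}}\right).$$

*In particular, for fixed $\epsilon$ and $p_1,\dots,p_N$, the minimax error under $\epsilon$-DP is $\exp(-n\min_{i\ne j}E_\epsilon(p_i,p_j)+o(n))$, where*

$$E_\epsilon(p,p')=\inf_{q,q'}\max\left\{\mathrm{KL}(q\|p),\ \mathrm{KL}(q'\|p'),\ \frac{\mathrm{KL}(q\|p)+\mathrm{KL}(q'\|p')+\epsilon\,\mathrm{TV}(q,q')}{2}\right\}.$$

The quantity $E_\epsilon$ is a private Chernoff information. Its one-sided counterpart $\inf_q\{\mathrm{KL}(q\|p)+\epsilon\,\mathrm{TV}(q,p')\}$ appears in Azize et al. (2025) for Bernoulli laws and in Jacobsen et al. (2026) in general. Theorems 1 and 2 are proved in Section 4.

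## 2 From Testing to a Weighted Transport Problem

The *growth function* of $\mathcal C$ is $g(a)=\max\{b:(a,b)\in K\}$. It is concave and upper semicontinuous, with $a\le g(a)\le1$. Hence it is continuous and non-decreasing. Convexity and symmetry give

$$K=\{(a,b):b\le g(a),\ a\le g(b)\}.$$

Exchanging the two outputs gives

$$b\le g(a)\iff 1-a\le g(1-b).\tag{2}$$

Write $g^k$ for the $k$-th iterate, with $g^0$ the identity. By induction, (2) also holds for $g^k$.

A Borel function $\varphi:\mathcal X^n\to[0,1]$ is *stable* if $\varphi(y)\le g(\varphi(x))$ for all neighbors $x,y$. A binary test satisfies $\mathcal C$ exactly when its probability of answering 2 is stable. Stable functions obey group privacy:

$$\varphi(y)\le g^{d(x,y)}(\varphi(x)).\tag{3}$$

We say that $\mathfrak M$ satisfies $\mathcal C^2$ if $\mathbb P(\mathfrak M(y)\in S)\le g^2(\mathbb P(\mathfrak M(x)\in S))$ for all neighbors $x,y$ and all $S$.

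**Definition 1.** A *weighted coupling* is a random element $(X,W)$ of $(\mathcal X^n)^N\times\Delta_N$ such that

$$\mathbb E[W_i\mathbb 1\{X_i\in B\}]=\pi_iP_i(B)\quad\text{for all } i \text{ and all Borel }B.$$

A bounded Borel function $s$ is an *admissible weighted similarity* if $\sum_iw_i\mathbb P(\mathfrak M(x_i)\ne i)\ge s(x,w)$ for all $(x,w)$ and all tests satisfying $\mathcal C$.

Ordinary couplings correspond to $W\equiv\pi$. Attaching weights to coupled points is the cone construction of unbalanced optimal transport (Chizat et al., 2018; Liero et al., 2018).

A single similarity function will suffice. It is a weighted version of the anchoring technique of Lalanne et al. (2023). Define

$$v(x,w)=\min_{\lambda\in\mathcal X^n}\ \max_{a\in\Delta_N}\ \sum_{i=1}^Nw_i\,g^{d(x_i,\lambda)}(a_i),\qquad T_{\mathcal C}=\sup_{(X,W)}\mathbb E[1-v(X,W)],$$

where the supremum is over weighted couplings. Measurability of $v$ is checked in Section 3.1.

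**Theorem 3** (Main theorem). *Let $\mathcal C$ be a privacy condition, let $P_1,\dots,P_N$ be any laws on $\mathcal X^n$, and let $\pi\in\Delta_N$.*

1. *For every admissible weighted similarity $s$ and every weighted coupling, $R_{\mathcal C}\ge\mathbb E\,s(X,W)$. The function $1-v$ is admissible, so $R_{\mathcal C}\ge T_{\mathcal C}$.*
2. *If $N=2$, then $R_{\mathcal C}=T_{\mathcal C}$, and*
$$1-v(x,w)=\min_{a\in[0,1]}\big\{w_1a+w_2(1-g^{d(x_1,x_2)}(a))\big\}.$$
3. *For every $N$, $\ R_{\mathcal C^2}\le1-(1-T_{\mathcal C})^2\le2T_{\mathcal C}$.*
4. *Under $\epsilon$-DP, for every $N$ and with no change in $\epsilon$,*
$$\frac{1-T_{\mathcal C}}{1+e^{-\epsilon}}\le1-R_{\mathcal C}\le1-T_{\mathcal C}.$$

*Moreover, the supremum defining $T_{\mathcal C}$ is attained.*

Restricted to a uniform prior and constant weights, part 1 is Fact 1.

Parts 1 and 2 give a Neyman–Pearson criterion. A private binary test is optimal if and only if, under some weighted coupling, it almost surely has the least possible $W$-weighted error on the two datasets $X_1,X_2$. Part 4 is informative in the Fano regime, since it determines even a very small probability of success within a factor two.

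*Proof of part 1.* By Definition 1, the risk of $\mathfrak M$ is the expectation of $\sum_iw_i\mathbb P(\mathfrak M(x_i)\ne i)$ at $(x,w)=(X,W)$. This gives the first claim.

The functions $\varphi_i(x)=\mathbb P(\mathfrak M(x)=i)$ are stable by post-processing. For any anchor $\lambda$, (3) gives

$$\sum_iw_i\varphi_i(x_i)\le\sum_iw_i\,g^{d(x_i,\lambda)}(\varphi_i(\lambda)).$$

Since $\sum_i\varphi_i(\lambda)\le1$ and $g$ is non-decreasing, we obtain

$$\sum_iw_i\varphi_i(x_i)\le v(x,w),\tag{4}$$

which is the admissibility of $1-v$. ∎

## 3 From Couplings Back to Tests

The converse has two steps. We first identify the exact dual of the transport problem, and then turn dual solutions into private tests.

### 3.1 The dual problem

A *stable family* is a tuple $(\varphi_1,\dots,\varphi_N)$ of stable functions with $\sum_i\varphi_i\le1$. Its *value* is $\sum_i\pi_iP_i\varphi_i$. Such a family need not define a private mechanism, because it controls single outputs rather than sets of outputs.

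**Proposition 1.** *The supremum $S$ of the values of stable families equals $1-T_{\mathcal C}$, and some weighted coupling attains $T_{\mathcal C}$.*

García Trillos et al. (2023) prove a duality of a similar kind for adversarial classification. Step 3 below is a McShane-type extension. Extensions of this kind were used for binary private mechanisms by D'Oliveira et al. (2021).

*Proof.* Inequality (4) holds for every stable family. Integrating it gives $S\le\mathbb E\,v(X,W)$ for every weighted coupling. It remains to construct one with $\mathbb E\,v\le S$.

**Step 1: discretization.** Every Polish space is Borel isomorphic to a compact metric space, and a bijection of $\mathcal X$ preserves $d$. We may thus assume that $\mathcal X$ is compact metric.

The distance $d$ is integer-valued and lower semicontinuous. The maximum in the definition of $v$ is continuous in $w$ and non-decreasing in each distance. It is therefore lower semicontinuous in $(x,\lambda,w)$. Since $\lambda$ ranges over a compact set, $v$ is lower semicontinuous, hence Borel. We extend $v$ to $w\in\mathbb R_+^N$ by the same formula.

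For $m\ge1$, choose a Borel map $\sigma_m$ from $\mathcal X$ onto a finite subset $\mathcal X_m$ that moves points by at most $1/m$. Apply it record by record, and put $D=\mathcal X_m^n$. Define a strictly positive probability vector on $[N]\times D$ by

$$\nu^m_i(y)=\Big(1-\frac1m\Big)\pi_iP_i(\sigma_m^{-1}(y))+\frac1{mN|D|}.$$

**Step 2: finite duality.** For $\nu\in\mathbb R_+^{[N]\times D}$, let

$$V(\nu)=\inf\Big\{\sum_kv(x^k,w^k)\ :\ \sum_kw_i^k\delta_{x_i^k}=\nu_i\text{ for all }i\Big\},$$

where the infimum is over finite collections $(x^k,w^k)\in D^N\times\mathbb R_+^N$. The function $V$ is finite, subadditive and positively homogeneous. It therefore has a subgradient $u$ at the interior point $\nu^m$.

Homogeneity gives $V(\nu^m)=\langle u,\nu^m\rangle$ and $V\ge\langle u,\cdot\rangle$. Collections with a single element then yield

$$\sum_iw_iu_i(x_i)\le v(x,w)\qquad\text{for all }x\in D^N,\ w\in\Delta_N.\tag{5}$$

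In particular $u_i\le1$.

**Step 3: a stable family.** For $\lambda\in D$, define

$$\varphi_i(\lambda)=\max_{y\in D}\ \min\{a\in[0,1]:g^{d(y,\lambda)}(a)\ge u_i(y)\}.$$

Taking $y=\lambda$ shows that $\varphi_i\ge u_i$. If $\lambda'$ is a neighbor of $\lambda$, then for every $y\in D$,

$$g^{d(y,\lambda')}\big(g(\varphi_i(\lambda))\big)\ge g^{d(y,\lambda)}(\varphi_i(\lambda))\ge u_i(y).$$

Thus $\varphi_i(\lambda')\le g(\varphi_i(\lambda))$.

Fix $\lambda$, and let $x_i$ attain the maximum defining $\varphi_i(\lambda)$. By (5),

$$\min_{w\in\Delta_N}\max_{a\in\Delta_N}\sum_iw_i\big(g^{d(x_i,\lambda)}(a_i)-u_i(x_i)\big)\ge0.$$

The sum is continuous, concave in $a$ and linear in $w$. The minimax theorem (Fact 3 in Appendix B) provides one $a\in\Delta_N$ with $g^{d(x_i,\lambda)}(a_i)\ge u_i(x_i)$ for all $i$. Hence $\varphi_i(\lambda)\le a_i$, and $\sum_i\varphi_i(\lambda)\le1$.

Since $\sigma_m$ does not increase $d$, the functions $\varphi_i\circ\sigma_m$ form a stable family on $\mathcal X^n$. Therefore

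$$S\ge\langle\varphi,\nu^m\rangle-\frac1m\ge V(\nu^m)-\frac1m.$$

**Step 4: passing to the limit.** Choose a collection with all $w^k\ne0$ whose cost is within $1/m$ of $V(\nu^m)$. Let $Q_m$ give mass $\|w^k\|_1$ to the point $(x^k,w^k/\|w^k\|_1)$. This is a probability measure on the compact space $(\mathcal X^n)^N\times\Delta_N$, and $\int v\,dQ_m\le S+2/m$.

Let $Q$ be a subsequential weak limit. For continuous $f$,

$$\int w_if(x_i)\,dQ=\lim_m\nu_i^mf=\pi_iP_if,$$

so $Q$ is the law of a weighted coupling. Lower semicontinuity gives $\int v\,dQ\le S$. ∎

### 3.2 From single outputs to sets of outputs

A union bound over outputs would introduce a loss that grows with $N$. Squaring the probabilities avoids it.

**Lemma 1** (Squaring). *Given a stable family, let $\mathfrak M(x)$ equal $i$ with probability $\varphi_i(x)^2$, and equal $\bot$ with the remaining probability. Then $\mathfrak M$ satisfies $\mathcal C^2$.*

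*Proof.* Since $g$ is concave and $g(0)\ge0$, we have $\sum_it_ig(a_i)\le g(\sum_it_ia_i)$ whenever $t_i\ge0$ and $\sum_it_i\le1$. For neighbors $x,y$ and $A\subseteq[N]$, apply this first with weights $\varphi_i(y)$ and then with weights $\varphi_i(x)$:

$$\sum_{i\in A}\varphi_i(y)^2\le\sum_{i\in A}\varphi_i(y)\,g(\varphi_i(x))\le g\Big(\sum_{i\in A}\varphi_i(x)\varphi_i(y)\Big),$$

$$\sum_{i\in A}\varphi_i(x)\varphi_i(y)\le\sum_{i\in A}\varphi_i(x)\,g(\varphi_i(x))\le g\Big(\sum_{i\in A}\varphi_i(x)^2\Big).$$

Together these prove the required inequality for events not containing $\bot$. Every other event is the complement of such an event. It is handled by exchanging $x$ and $y$ and using (2) for $g^2$. ∎

*Proof of parts 2–4 of Theorem 3.* By Proposition 1, it suffices to convert a stable family of value $t$ into a suitable test. Below, the output $\bot$ is finally replaced by 1. This preserves privacy and cannot increase the risk.

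**Part 2.** Answer 2 with probability $\varphi_2$. This test satisfies $\mathcal C$. It succeeds with probability at least $t$, because $1-\varphi_2\ge\varphi_1$.

In the formula for $1-v$, the anchor $\lambda=x_1$ gives the inequality "$\ge$". Admissibility, applied to the stable function $y\mapsto g^{d(x_1,y)}(a)$, gives "$\le$".

**Part 3.** By Jensen's inequality, the mechanism of Lemma 1 succeeds with probability $\sum_i\pi_iP_i(\varphi_i^2)\ge t^2$.

**Part 4.** Let $\beta=1/(1+e^{-\epsilon})$ and $\Sigma=\sum_i\varphi_i$. Answer $i$ with probability $\beta\varphi_i$, and $\bot$ otherwise. The success probability is $\beta t$. Each output $i$ satisfies the $\epsilon$-DP inequality, since $g(a)\le e^\epsilon a$. For neighbors $x,y$,

$$e^\epsilon\Sigma(y)-\Sigma(x)\le(e^\epsilon-e^{-\epsilon})\Sigma(y)\le(e^\epsilon-1)/\beta.$$

This rearranges to $1-\beta\Sigma(x)\le e^\epsilon(1-\beta\Sigma(y))$, which is the inequality for $\bot$. ∎

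**Discussion: limits of the converse.** The equality $R_{\mathcal C}=T_{\mathcal C}$ does not extend to all $N$. Take $n=1$, $(0,\frac12)$-DP, a uniform prior, $P_1=P_2=\delta_0$ and $P_3=P_4=\delta_1$. Every private test succeeds with probability at most $3/8$. Yet the stable family $\varphi_1=\varphi_2=\frac12\mathbb 1_{\{0\}}$, $\varphi_3=\varphi_4=\frac12\mathbb 1_{\{1\}}$ has value $1/2$. Also, Theorem 3 concerns testing only. It does not assert that a given reduction from estimation to testing is tight.

## 4 Near Optimal Tests for Product Distributions

By (2), $1-g$ is a symmetric nontrivial trade-off function, so the following result applies.

**Fact 2** (Canonical noise; Awan and Vadhan, 2023, Proposition 3.8). *There is a continuous distribution function $F$, strictly increasing on $\{0<F<1\}$, such that $F(-t)=1-F(t)$ for all $t$, and $F(t+1)=g(F(t))$ whenever $F(t)>0$.*

By continuity and monotonicity, $F(t+1)\le g(F(t))$ for all $t$. Hence $F\circ h$ is stable for every Borel function $h$ that is 1-Lipschitz for $d$. From now on, $Z\sim F$ is independent of the data.

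**Definition 2.** A *radius function* is a concave non-decreasing $r:[0,\infty)\to[0,\infty)$ such that, for all $s\ge0$,

$$F(-r(s)-1)\le e^{-s},\qquad F(-\lfloor r(s)\rfloor)\ge e^{-(\sqrt s+1)^2}.$$

Appendix A proves that one always exists and verifies the table of Section 1.3.

For $c\ge0$, call $m$ *$c$-feasible* if (1) can be satisfied after adding $c$ to the right side of its second inequality. Let $n_c(L)$ be the supremum of such $m$. Any positive number below a feasible one is feasible, and $n_c(L)$ is non-decreasing in $c$ and in $L$. It is finite, because Pinsker's inequality turns feasibility into

$$m\,\mathrm{TV}(p_1,p_2)\le c+\sum_i\big(r(L_i)+\sqrt{mL_i/2}\big).$$

For $t\ge1$, concavity gives $r(ts)\le t\,r(s)$, and therefore

$$n_0(tL)\le t\,n_0(L).\tag{6}$$

The next three lemmas are proved in Appendix B. In them, $\eta>0$ is any number below a sufficiently small universal constant.

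**Lemma 2** (Lower bound). *Suppose that $L_1,L_2,n_0(L)\ge\eta^{-4}$ and $n\le(1-6\eta)n_0(L)$. Then every private test has error greater than $e^{-(1+9\eta)L_i}$ under $p_i^{\otimes n}$ for some $i$.*

**Lemma 3** (A separating score). *Let $n>n_c(L)$ be an integer. There are a Borel $f:\mathcal X\to[0,1]$ and $\theta\in\mathbb R$ such that $h(x)=\sum_{k=1}^nf(x^{(k)})-\theta$ satisfies*

$$\mathbb P_1(Z+h>1-c/2)\le(1+L_1)e^{-L_1},\qquad\mathbb P_2(Z-h>1-c/2)\le(1+L_2)e^{-L_2}.$$

*Here $x^{(k)}$ is the $k$-th record, and the data have law $p_i^{\otimes n}$ under $\mathbb P_i$.*

**Lemma 4** (Removing the slack). *If $L_1,L_2\ge\eta^{-4}$, then $n_5(L)\le\max\{\eta^{-4},(1+9\eta)n_0(L)\}$.*

### 4.1 Two hypotheses

*Proof of Theorem 1.* Set $\eta=(\kappa/2)^{-1/4}$. By (6), Lemma 2 applies at $L/(1+9\eta)$ and gives

$$n^*(L)>\frac{1-6\eta}{1+9\eta}\,n_0(L).$$

For the upper bound, put $L'=(1+\eta)L$. Since $\eta L_i\ge L_i^{3/4}$, we have $(1+L'_i)e^{-L_i'}\le e^{-L_i}$. Apply Lemma 3 at $L'$ with $c=2$, and answer 2 when $h+Z>0$. This test is private, because $F\circ h$ is stable. By the symmetry and continuity of $F$, it has the required errors. Lemma 4 and (6) now give

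$$n^*(L)\le n_5(L')+1\le(1+9\eta)(1+\eta)\,n_0(L)+1.\qquad∎$$

### 4.2 Arbitrarily many hypotheses

Running all pairwise tests would divide the privacy budget among them. We instead use one margin at a time, in the spirit of the stability-based mechanisms of Dwork and Lei (2009).

*Proof of Theorem 2.* A test among $N$ hypotheses can be post-processed into a test for any pair, so Theorem 1 gives the lower bound.

For the upper bound, put

$$\eta=\kappa^{-1/4},\quad L'=(1+\eta)L+\ln N,\quad L''=(\sqrt{L'}+\sqrt{\ln N})^2,\quad c=5+2r(\ln N).$$

Both radius functions under consideration satisfy $r(s)+r(s')\le r((\sqrt s+\sqrt{s'})^2)$. Thus $r(L'-u)+r(\ln N)\le r(L''-u)$ for $0\le u\le L'$. For every pair of hypotheses, Lemma 4 and (6) then give

$$n_c(L',L')\le n_5(L'',L'')\le(1+9\eta)\frac{L''}{L}\,\bar n.$$

Let $n$ be the least integer above the right side. It has the claimed size.

Lemma 3 provides 1-Lipschitz functions $h_{ij}=-h_{ji}$ such that

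$$\mathbb P_i(Z-h_{ij}>1-c/2)\le(1+L')e^{-L'}\qquad(i\ne j).$$

Let $m_i=\min_{j\ne i}h_{ij}$. Define $b$ by $F(-b)=1/N$, so that $0\le b\le r(\ln N)+1$. At any $x$, at most one index has $m_i(x)>1/2$. If there is such an index $i$, answer $i$ with probability $F(m_i(x)-\frac12-b)$, and share the remaining probability equally among the other answers. Otherwise, answer uniformly.

**Privacy.** For neighbors $x,y$ and $i\ne j$, we cannot have both $m_i(x)>1/2$ and $m_j(y)>1/2$, since $h_{ij}$ is 1-Lipschitz. Hence, for one common index $i$, both output laws come from a Bernoulli variable with parameter $F((m_i-\frac12)_+-b)$, through the kernel that sends 1 to $i$ and 0 to a uniformly chosen other answer. That parameter is a stable function, so the two laws are related.

**Accuracy.** The probability of not answering $i$ at $x$ is at most $2F(\frac12+b-m_i(x))$. For $m_i(x)>1/2$ this holds by construction, and otherwise the bound is at least 1. Since $-\frac12-b\ge1-c/2$, the error under hypothesis $i$ is at most

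$$2\sum_{j\ne i}\mathbb P_i\big(Z-h_{ij}>-\tfrac12-b\big)\le2N(1+L')e^{-L'}\le e^{-L}.$$

**The exponent.** With $r(s)=s/\epsilon$, (1) gives $n_0(L,L)=L/E_\epsilon(p_i,p_j)$ for each pair. Therefore $n_N^*/L\to1/\min_{i\ne j}E_\epsilon(p_i,p_j)$ as $L\to\infty$. The minimax error is non-increasing in $n$, so the exponent follows. ∎

## Appendix A. Growth and radius functions

### A.1 A general privacy condition

For integers $k\ge0$, let $J(k)=-\ln(2F(-k))$, so that $J(0)=0$. When $a=F(-k-1)>0$,

$$J(k+1)-J(k)=\ln(g(a)/a)>0.$$

These increments are non-decreasing in $k$, because $g(a)/a$ is non-increasing in $a$. Let $r$ interpolate linearly the points $(J(k),k)$ with $J(k)<\infty$, and let it stay constant after the last such point if there is one. Then $r$ is concave and non-decreasing.

With $k=\lfloor r(s)\rfloor$, we have $F(-k-1)\le e^{-s}/2\le F(-k)$. Hence $r$ is a radius function.

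### A.2 Approximate differential privacy

Here $g(a)=\min\{1,\ e^\epsilon a+\delta,\ 1-e^{-\epsilon}(1-a-\delta)\}$. Thus $g^2(a)\le e^{2\epsilon}a+(1+e^\epsilon)\delta$, which is the stated consequence of $\mathcal C^2$.

For integers $k\ge0$, Fact 2 gives $F(-k-1)=e^{-\epsilon}(F(-k)-\delta)_+$. For $\epsilon>0$, it follows that

$$F(-k)=\big((\tfrac12+\zeta)e^{-\epsilon k}-\zeta\big)_+.$$

The tabulated $r$ is concave and increasing, and it solves $(\frac12+\zeta)e^{-\epsilon r(s)}-\zeta=e^{-s}/2$. Therefore $F(-\lceil r(s)\rceil)\le e^{-s}/2\le F(-\lfloor r(s)\rfloor)$, as required.

### A.3 Concentrated and Gaussian differential privacy

We use the fact that $\mu$-GDP implies $(\mu^2/2)$-zCDP (Dong et al., 2022, Corollary B.6). Under $\mu$-GDP, $g(a)=\Phi(\Phi^{-1}(a)+\mu)$, so $\mathcal C^2$ is $2\mu$-GDP.

Let $(a,b)\in K$ under $\rho$-zCDP. If either coordinate is 0 or 1, finiteness of the divergences forces $a=b$. Otherwise $b^\alpha a^{1-\alpha}\le e^{\rho\alpha(\alpha-1)}$, that is,

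$$\ln(1/a)\le\frac{\alpha}{\alpha-1}\ln(1/b)+\rho\alpha.$$

Optimizing over $\alpha>1$ and using symmetry gives

$$\big|\sqrt{\ln(1/a)}-\sqrt{\ln(1/b)}\big|\le\sqrt\rho.\tag{7}$$

**The radius.** Under both $\rho$-zCDP and $\sqrt{2\rho}$-GDP, (7) holds and $g(a)\ge\Phi(\Phi^{-1}(a)+\sqrt{2\rho})$. By induction, for integers $k\ge0$,

$$e^{-(\sqrt{\ln2}+k\sqrt\rho)^2}\le F(-k)\le\Phi(-k\sqrt{2\rho})\le e^{-\rho k^2}.$$

So $\sqrt{s/\rho}$ is a radius function in both cases.

**The condition $\mathcal C^2$ under zCDP.** Let $\Lambda(t)=-\ln\Phi(-t)$ and $H=\Lambda'>0$. For $t\ge0$, Mills' inequality gives $H(t)\ge t$. Using $\ln y\le y^2/(2e)$,

$$\Lambda(t)=\frac{t^2}2+\ln\big(\sqrt{2\pi}H(t)\big)\le\Big(\frac12+\frac\pi e\Big)H(t)^2\le2H(t)^2.$$

Thus $(\sqrt\Lambda)'\ge1/\sqrt8$ on $[0,\infty)$. It follows that $B(t)=\sqrt{\Lambda(t)}-\sqrt{\Lambda(-t)}$ satisfies $B'\ge1/\sqrt8$ on $\mathbb R$.

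Suppose that $(\Phi(t),\Phi(t'))\in K$. Applying (7) to this pair and to the complementary pair gives $|B(t)-B(t')|\le2\sqrt\rho$. Hence $|t-t'|\le\sqrt{32\rho}$. Consequently $\mathcal C^2$ implies $2\sqrt{32\rho}$-GDP, which implies $64\rho$-zCDP.

## Appendix B. Quantitative bounds

**Fact 3** (Fan, 1953). *Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be a convex set. Suppose that $\Gamma:A\times B\to\mathbb R$ is concave and upper semicontinuous in its first argument, and convex in its second. Then $\max_A\inf_B\Gamma=\inf_B\max_A\Gamma$.*

### B.1 Proof of Lemma 2

We couple samples from $q_1$ and $q_2$, and likelihood ratios play the part of the weights. A truncation makes the estimates uniform.

The number $m=(1-\eta)n_0(L)$ is 0-feasible. It satisfies $m\ge\eta^{-4}/2$ and $n\le(1-5\eta)m$. Take $q_i,u_i$ as in (1), and set

$$\tau=\mathrm{TV}(q_1,q_2),\qquad k_i=\lfloor r(L_i-u_i)\rfloor.$$

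Let $(Y_1,Y_2)$ be a maximal coupling of $q_1,q_2$, and put $\ell_i=\ln\frac{dq_i}{dp_i}(Y_i)$. Then $\mathbb E\ell_i=u_i/m$.

**One record.** The function $\omega(\ell)=\ell-1+e^{-\ell}$ satisfies $\omega(\ell)\ge\ell^2/(2+\ell_+)$. For $\ell\le0$ this is Taylor's inequality, and for $\ell\ge0$ it follows from $e^{-\ell}\ge(2-\ell)/(2+\ell)$. Moreover $\mathbb E\,\omega(\ell_i)\le L_i/m$, because $\mathbb Ee^{-\ell_i}\le1$. With $M_i=\eta^2L_i\ge2$, we obtain

$$\mathbb P(\ell_i>M_i)\le\frac2{\eta^2m},\qquad\mathbb E(\ell_i)_-^2\le\frac{2L_i}m,\qquad\mathbb E[\ell_i^2\mathbb 1\{\ell_i\le M_i\}]\le\frac{2\eta^2L_i^2}m.\tag{8}$$

Let $G$ be the event $\{\ell_1\le M_1,\ \ell_2\le M_2\}$. If $m\tau\le\eta^{-2}$, we also require $Y_1=Y_2$ in $G$. In both cases,

$$\gamma:=\mathbb P(G^c)\le\frac5{\eta^2m}\le10\eta^2\le\eta,\qquad\frac n{1-\gamma}\le(1-4\eta)m.$$

**The sample.** Form datasets $X_1,X_2$ from $n$ independent copies of $(Y_1,Y_2)$. Condition on $G$ occurring in every copy. This event has probability $(1-\gamma)^n\ge e^{-10/\eta^2}$, and the copies remain independent under the conditioning.

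Let $S_i$ be the sum of the copies of $\ell_i$. By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E[\ell_i\mathbb 1_G]\le u_i/m+\sqrt{2\gamma L_i/m}.$$

The conditional mean of $S_i$ is therefore at most $u_i+\sqrt{10L_i}/\eta\le u_i+4\eta L_i$. Its conditional variance is at most $2\eta^2L_i^2$. By Chebyshev's inequality, $S_i>u_i+8\eta L_i$ has conditional probability at most $1/8$.

If $m\tau\le\eta^{-2}$, then $d(X_1,X_2)=0$ under the conditioning. Otherwise $d(X_1,X_2)$ is conditionally binomial, with mean at most $(1-4\eta)m\tau$ and variance at most $m\tau\le(\eta m\tau)^2$. Except with conditional probability $1/9$, we then have

$$d(X_1,X_2)\le(1-\eta)m\tau\le m\tau-2\le k_1+k_2.$$

Removing the conditioning, the event

$$\{d(X_1,X_2)\le k_1+k_2,\ \ S_i\le u_i+8\eta L_i\text{ for }i=1,2\}\tag{9}$$

has probability at least $\frac12e^{-10/\eta^2}$.

**The test.** Let $e_i(x)$ be the probability that the test does not answer $i$ at $x$, so that $e_1+e_2=1$. On (9), if $e_1(X_1)<F(-k_1)$, then (3) and Fact 2 give

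$$e_1(X_2)\le g^{k_1+k_2}(F(-k_1))=F(k_2),$$

and so $e_2(X_2)\ge F(-k_2)$. Hence, for some $i$, the set

$$\Big\{x:\ e_i(x)\ge F(-k_i),\ \ \frac{dq_i^{\otimes n}}{dp_i^{\otimes n}}(x)\le e^{u_i+8\eta L_i}\Big\}$$

has $q_i^{\otimes n}$-probability at least $\frac14e^{-10/\eta^2}$. By a change of measure and Definition 2, the error under $p_i^{\otimes n}$ is at least

$$\tfrac14\exp\Big(-10\eta^{-2}-u_i-8\eta L_i-(\sqrt{L_i-u_i}+1)^2\Big).$$

This exceeds $e^{-(1+9\eta)L_i}$, because $10\eta^{-2}+2\sqrt{L_i}+1+\ln4\le15\eta^2L_i<\eta L_i$. ∎

### B.2 Proof of Lemma 3

The set $\mathcal Q_i=\{q:n\mathrm{KL}(q\|p_i)\le L_i\}$ is convex, and $t_i(q)=r(L_i-n\mathrm{KL}(q\|p_i))$ is concave on it. Let $f$ range over the weak\* compact set $\{0\le f\le1\}\subset L^\infty(p_1+p_2)$. Since $n$ is not $c$-feasible,

$$\max_f\big\{n(q_2f-q_1f)-t_1(q_1)-t_2(q_2)\big\}>c\qquad\text{on }\mathcal Q_1\times\mathcal Q_2.$$

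By Fact 3, a single $f$ makes the expression in braces at least $c$ for all pairs. Choose a Borel version of it with values in $[0,1]$. There is then a real $\theta$ such that

$$nq_1f+t_1(q_1)\le\theta-c/2\ \text{ on }\mathcal Q_1,\qquad nq_2f-t_2(q_2)\ge\theta+c/2\ \text{ on }\mathcal Q_2.\tag{10}$$

Let $S=\sum_kf(X^{(k)})$ and $A(u)=\sup\{nqf:n\mathrm{KL}(q\|p_1)\le u\}$. We claim that $\mathbb P_1(S>A(u))\le e^{-u}$, by a conditioning argument of Csiszár (1984). Suppose not, and let $q$ be the common law of the records given $S>A(u)$. Superadditivity of relative entropy with respect to a product law gives

$$n\mathrm{KL}(q\|p_1)\le-\ln\mathbb P_1(S>A(u))<u.$$

But $nqf=\mathbb E_1[S\mid S>A(u)]>A(u)$, which contradicts the definition of $A$.

We also have $\mathbb P(Z>r(u)+1)\le e^{-u}$. Through their quantile functions, we can therefore realize the independent variables $S$ and $Z$ so that

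$$S\le A(U),\qquad Z\le r(U')+1,$$

where $U,U'$ are independent standard exponential variables. By (10), $A(u)+r(L_1-u)\le\theta-c/2$ for $u\le L_1$. Hence $S-\theta+Z\le1-c/2$ unless $U+U'>L_1$, an event of probability $(1+L_1)e^{-L_1}$.

The bound under $\mathbb P_2$ follows by the same argument, applied to $-f$ and the second half of (10). ∎

### B.3 Proof of Lemma 4

Let $m\ge\eta^{-4}$ be 5-feasible with laws $q_1,q_2$, and put $\tau=\mathrm{TV}(q_1,q_2)$. We show that $m\le(1+9\eta)n_0(L)$.

If $m\tau\ge5/\eta$, then $(1-\eta)m\tau\le m\tau-5$. So $(1-\eta)m$ is 0-feasible with the same laws, and the claim follows.

Otherwise $\tau<5\eta^3$, and we replace both laws by their normalized common part $q=(q_1\wedge q_2)/(1-\tau)$. Let $\psi(t)=t\ln t-t+1\ge0$. For $0\le y\le x$,

$$\psi(y)-\psi(x)=\int_y^x\ln\frac1t\,dt\le(x-y)\ln\frac1\eta+\eta\,\mathbb 1\{y<\eta\}.$$

Suppose that $y<\eta\le1/4$. If $x\ge1/2$, then $x-y\ge\eta$. If $x<1/2$, then $\psi(x)\ge1/7$. In all cases, therefore,

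$$\psi(y)\le(1+7\eta)\psi(x)+(x-y)\ln(e/\eta).$$

Take $x=dq_i/dp_i$ and $y=d(q_1\wedge q_2)/dp_i$, and integrate against $p_i$. The left side becomes $(1-\tau)\mathrm{KL}(q\|p_i)+\psi(1-\tau)$. Multiplying by $m$ gives

$$m(1-\tau)\mathrm{KL}(q\|p_i)\le(1+7\eta)L_i+\frac5\eta\ln\frac e\eta\le(1+8\eta)L_i.$$

Thus $m(1-\tau)/(1+8\eta)$ is 0-feasible with the pair $(q,q)$. Since $\tau<5\eta^3$, this gives $m\le(1+9\eta)n_0(L)$. ∎
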